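# Tracking the Best Bandit Arm Below the Square-Root Barrier with Quantum Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a stochastic bandit problem with $K$ arms, horizon $T$ and $L$ abrupt changes, regret of order $\sqrt{KLT}$ is unavoidable, because inferior arms must be checked again and again. We show that this barrier disappears when arms can be queried in superposition, with each query charged its expected gap. For a learner that stays coherent for $W$ rounds, the minimax regret is
$$\min\Big\{T,\ (KL^2T)^{1/3}+\sqrt{KLT/W}\Big\}$$
up to logarithmic factors. Our algorithm ZENOSWITCH attains this rate *without knowing $L$*. With another tuning and unlimited coherence, it has polylogarithmic regret in $T$ on stationary problems and still meets the classical minimax bound on all switching problems. Neither guarantee is possible for a learner that chooses its arms classically, even if it estimates rewards by quantum methods.

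Keywords: switching bandits, quantum bandits, minimax regret, interaction-free measurement

## 1. Introduction

In a multi-armed bandit problem a learner repeatedly pulls one of $K$ arms and tries to collect as much reward as possible. If the reward distributions are fixed, an arm that has proved inferior can be abandoned. In the *switching bandits* problem the distributions change at unknown times, so an abandoned arm may become the best one. A transmitter that selects among communication channels, for example, has to revisit poor channels to find out whether they have recovered.

These visits determine the difficulty of the problem. Auer, Gajane and Ortner (2019) showed how to schedule them without knowing the number of changes $L$, and obtained regret $\tilde O(\sqrt{KLT})$. They also point out that this rate cannot be improved when all gaps are constant. Faster estimation of means is therefore of no use. The obstacle is that the learner pays for an inferior arm whenever it looks at it.

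We ask how much of this cost remains when the learner has quantum access to the arms. We determine the answer up to logarithmic factors, for all numbers of arms, changes and rounds, and for every coherence time.

### 1.1. Related work

For known $L$, regret $\tilde O(\sqrt{KLT})$ goes back to Auer et al. (2002). The need to know $L$ was removed by ADSWITCH (Auer et al., 2019) and by Chen et al. (2019). Later work covers reinforcement learning (Wei and Luo, 2021), counts only significant changes (Suk and Kpotufe, 2022), and allows oblivious adversarial rewards (Zhang, 2026). All of these bounds grow at least as $\sqrt T$. Garivier and Moulines (2011) explain why: regret $B$ on a stationary problem forces regret of order $T/B$ on a changing one.

Quantum oracles that accept a superposition of arms were used for best-arm identification by Casalé et al. (2020) and Wang et al. (2021). We use this kind of oracle. Weaker oracles, which do not expose the reward randomness coherently, need not give a speed-up (Buchholz et al., 2025).

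For regret, Wan et al. (2023) choose arms classically and use quantum mean estimation. They obtain $O(K\log T)$ on stationary problems, and Liu et al. (2026) prove a nearly matching lower bound. For abrupt changes, the best quantum bound we know of is $\tilde O(K+\sqrt{KLT})$, for a suitably tuned elimination algorithm with restarts (arXiv:2612.36392). This is the classical rate.

Several ingredients of our work are borrowed:

- Testing an object while rarely touching it is the interaction-free measurement of Elitzur and Vaidman (1993). We use the Zeno version of Kwiat et al. (1995), which Lin and Lin (2016) connected to query complexity.
- Compressing many weakly controlled queries into a few follows Cleve et al. (2009).
- Our count of leader replacements adapts the argument of Dürr and Høyer (1996).
- Checking at all scales, at a rate that grows with the number of episodes, comes from ADSWITCH.
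- The lower bound combines the construction of Garivier and Moulines with the hybrid argument of Bennett et al. (1997).

### 1.2. Outline

Section 2 states the model and the results. Section 3 describes ZENOSWITCH, Section 4 bounds its regret, and Section 5 proves the lower bounds. Two subroutines are constructed in the appendix.

## 2. Problem statement and results

Let $K,T\ge2$. In round $t$, arm $a$ is given by a unitary $U_t(a)$ on a register that contains a reward qubit. The mean reward $\mu_t(a)$ is the probability that this qubit reads 1 in the state $U_t(a)|0\rangle$. Rewards in $[0,1]$ reduce to this case by randomized rounding. In round $t$ the learner makes one call to
$$O_t=\sum_a|a\rangle\langle a|\otimes U_t(a)$$
or to its inverse. Between calls it may apply any quantum operation to its memory. The sequence of oracles is fixed in advance. We put
$$L=1+\#\{2\le t\le T: O_t\ne O_{t-1}\},$$
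so that $L=1$ for a stationary problem.

Let $p_t(a)$ be the probability that the arm register would read $a$ if it were measured at call $t$. The regret is
$$R=\sum_{t=1}^T\sum_a p_t(a)\Big(\max_{a'}\mu_t(a')-\mu_t(a)\Big).$$
Thus $R/T$ is the expected gap seen by an observer who inspects the arm register in a uniformly random round. For classically chosen arms this is the usual expected regret. As in Wan et al. (2023), a call is charged whether or not its reward is read.

A learner has *coherence time* $W\in\{1,\dots,T\}$ if the rounds are cut in advance into blocks of length at most $W$, and its whole memory is measured in the computational basis after each block. Classical learners have $W=1$, while $W=T$ is no restriction. We write
$$Q(L)=(KL^2T)^{1/3}+\sqrt{KLT/W}.$$
The $\tilde O$-notation hides a fixed power of $\log(KT)$.

**Theorem 1** *Let $B\ge\sqrt K+\sqrt{KT/W}$. With inputs $K,T,W,B$, the algorithm* ZENOSWITCH *has coherence time $W$. Its regret is $\tilde O(B)$ if $L=1$, and for every $L$ it is*
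$$\tilde O\Big(B+\sqrt{KLT/B}+Q(L)\Big).$$

**Theorem 2** *There is a constant $c>0$ such that the following holds for every learner with coherence time $W$, already for means in $\{1/4,1/2,3/4\}$.*

*(a) For $2\le L\le T$, its regret is at least $c\min\{T,Q(L)\}$ on some problem with parameter at most $L$.*

*(b) If its regret is at most $B$ on all stationary problems, then it is at least $\frac18\lfloor\min\{T,\sqrt y\}\rfloor$ on some problem with a single change point, where $y=KT/(10^4B)$.*

*(c) If it measures the arm register before every call, then (a) holds with $W$ replaced by 1, and (b) holds with $\sqrt y$ replaced by $y$.*

**Corollary 3** *Without knowing $L$,* ZENOSWITCH *can be tuned to achieve either of the following.*

*(i) Regret $\tilde O(\min\{T,Q(L)\})$ for all $L$. This is the minimax rate for all $L\ge2$.*

*(ii) For $W=T$, regret $\tilde O(\sqrt K)$ if $L=1$, together with $\tilde O(K^{1/4}\sqrt{LT})$ for all $L$.*

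**Proof** We may assume $L\sqrt K\le T$, since otherwise all the bounds follow from $R\le T$. For (i) take $B=\sqrt K+\sqrt{KT/W}+(KT)^{1/3}$. For (ii) take $B=2\sqrt K$. ■

For $W=1$ the algorithm is classical, and (i) recovers the bound of Auer et al. (2019) up to logarithmic factors. For $W\ge(KT/L)^{1/3}$ the rate is $(KL^2T)^{1/3}$. Part (ii) contrasts with Theorem 2(c): for fixed $K$ and classically chosen arms, polylogarithmic stationary regret implies almost linear regret after one change.

### 2.1. The cost of checking inferior arms and how to reduce it

This section is informal.

#### 2.1.1. Checking by sampling

Suppose that all gaps are constant. To notice an improvement within $n$ rounds, a classical learner must pull each inferior arm about once every $n$ rounds. Its regret is about $KT/n+Ln$, which is at best of order $\sqrt{KLT}$.

#### 2.1.2. Checking by small rotations

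Give each arm a qubit, called its *sentinel*, in state $|0\rangle$. Repeatedly rotate the qubit by a small angle $\varphi$. On the $|1\rangle$ branch, compare the arm with the current leader. On the $|0\rangle$ branch, play the leader. Then measure only whether a comparison was made and lost.

While the arm is inferior, this measurement keeps removing the amplitude of $|1\rangle$, so each repetition costs about $\varphi^2$. Once the arm is superior, the measurement has no effect and the rotations add up. After $n$ repetitions the qubit reads 1 with probability about $n^2\varphi^2$. With $\varphi\approx1/n$ the regret is $KT/n^2+Ln$, whose minimum has order $(KL^2T)^{1/3}$.

#### 2.1.3. Many arms, unknown gaps and unknown $L$

Three difficulties remain. First, all sentinels must advance together although there is only one call per round. They can share calls, because few are in state $|1\rangle$ at once.

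Second, resolving a small gap takes a long comparison, and the arm may deteriorate while it runs. We therefore run coarser comparisons alongside it, each of which can stop the arm.

Third, the amplitude gained during a short improvement is removed when the improvement ends. As $L$ is unknown, such improvements may be frequent. We therefore keep sentinels that are read at different time scales.

## 3. The algorithm ZENOSWITCH

The algorithm proceeds in episodes. Each episode has a fixed *leader* $\hat a$. We call $d(a)=\mu_t(a)-\mu_t(\hat a)$ the current *advantage* of arm $a$. Put
$$\Lambda=1+\lceil\log_2(KT)\rceil,\qquad\delta=(KT)^{-10},\qquad M=20\Lambda,\qquad\ell_0=5000\Lambda^3.$$
A *scale* is an element of $\{1,\frac12,\dots,2^{1-\Lambda}\}$. A *track* is a pair $(\epsilon,m)$ of a scale $\epsilon$ and a number $m\in\{1,2,4,\dots,2^{\Lambda-1}\}$.

Rounds are grouped into *ticks* of $H=2M\Lambda^3$ rounds, numbered from 1. Each tick reserves $2M$ consecutive rounds for every combination of a track and a scale. Unused rounds pull the leader.

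Let $h=O(\Lambda)$ be the power of two from Lemma 4 below. Let $w$ be the largest power of two with $Hhw\le W$, or $w=1$ if $W<Hh$. For a scale $\Delta$ define
$$\lambda(\Delta)=h\max\Big\{\frac1\Delta,\frac1{w\Delta^2}\Big\}.$$

---

**Algorithm 1** ZENOSWITCH

**Input:** $K,T,W,B$. Initially $\hat a=1$.

**For** episodes $\ell=1,2,\dots$:

1. Let $t_\ell$ be the first tick of the episode and $j=\max\{0,\ell-\ell_0\}$. Set
$$b_\ell=\frac B{t_\ell}+\Big(\frac{Kj^2}{T^2}\Big)^{1/3}+\sqrt{\frac{Kj}{wT}},\qquad\varphi_\epsilon=\frac12\sqrt{\frac{b_\ell}{K\epsilon}}.$$
2. Call track $(\epsilon,m)$ *active* if $\epsilon\ge b_\ell$, $m\le\max\{1,\epsilon w\}$ and $m\varphi_\epsilon\le1/2$.
3. On each active track, start a probe whenever the number of elapsed ticks is a multiple of $m\lambda(\epsilon)$.
4. If a probe returns an arm, make it the leader and end the episode. Break ties by a fixed order of the tracks. Also end the episode if the number of the next tick is a power of two. When the episode ends, discard unfinished probes.

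**Probe on track $(\epsilon,m)$:**

1. Draw $k$ uniformly from $\{0,\dots,\Lambda-1\}$ and set $\varphi=2^{-k}\varphi_\epsilon$. Give each arm a fresh sentinel $|0\rangle$.
2. Repeat the following *cycle* of $\lambda(\epsilon)$ ticks $m$ times.
   - Rotate the sentinel of each arm that is not retired by $\varphi$.
   - Measure whether more than $M$ sentinels are 1. If so, reset all of them and stay idle for the rest of the probe.
   - For all arms and all scales $\Delta\ge\epsilon$ concurrently, run $\Delta$-tests back to back. When a test fails, *retire* its arm: reset its sentinel to 0 and discard its workspaces.
3. Measure the sentinels. If exactly one is 1, return its arm.

---

If $m=1$, we measure the sentinels directly after the rotation. This changes no probabilities, since they are not rotated again.

A *$\Delta$-test* of arm $a$ uses a fresh workspace, and all its operations are controlled by the sentinel of $a$. It either passes or fails, and it can fail only if the sentinel is 1. It takes one *step* per tick. If $w=1$, a step is an ordinary pull of $a$ or $\hat a$. Otherwise it is one possibly controlled application of $J(a)$ or $J(\hat a)$, where
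$$J(a)=U(a)^{-1}ZU(a)$$
and $Z$ flips the sign when the reward qubit is 1. The next two lemmas are proved in the appendix.

**Lemma 4** *For a suitable $h=O(\Lambda)$ there are $\Delta$-tests of $\lambda(\Delta)$ steps with the following property. If the oracle is constant during the test, passing leaves the sentinel's amplitude of $|0\rangle$ unchanged and multiplies that of $|1\rangle$ by a number $\kappa\in[0,1]$, where*
$$\kappa\ge1-\delta\ \text{ if } d(a)\ge\epsilon,\qquad\kappa\le\delta\ \text{ if } d(a)\le\epsilon-\Delta/2 .$$
*For $m=1$ this means that a sentinel with value 1 passes with probability $\kappa^2$. With these tests the algorithm has coherence time $W$.*

**Lemma 5** *On states in which at most $M$ sentinels of a probe are 1, one step of the $\Delta$-tests of all $K$ arms can be performed in $2M$ rounds. The implementation is exact if the oracle is constant during these rounds. In any case it uses the sentinels only as controls. It calls an arm $a\ne\hat a$ at most twice, and only on branches where the sentinel of $a$ is 1.*

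## 4. Regret analysis

### 4.1. Preliminaries

We write $X\lesssim Y$ for $X=\tilde O(Y)$. In particular $H,h,M,\ell_0\lesssim1$ and $w\le W\lesssim w$.

A *segment* is a maximal run of whole ticks during which the oracle is constant. There are at most $L$ segments. At most $LH\lesssim L$ rounds lie outside them, and we charge each of these rounds regret 1. A probe is *clean* if it lies within a segment.

Condition on the start of an episode, and list all probes that would be run if the episode never ended. They use separate registers and separate rounds, and the oracles are fixed. Hence *these probes are independent*. We order them by their last ticks, breaking ties as the algorithm does.

For scales $\Delta\ge\epsilon$ and all $n$ we have
$$\Delta\lambda(\Delta)\le\epsilon\lambda(\epsilon)=h\max\Big\{1,\frac1{\epsilon w}\Big\},\qquad\Delta\min\{n,\lambda(\Delta)\}\le h+\sqrt{hn/w}.\tag{1}$$
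For the second bound when $w\Delta<1$, use $\min\{n,\lambda\}\le\sqrt{n\lambda}$.

### 4.2. Properties of a clean probe

For a given segment and leader, let
$$\mathcal S_\epsilon=\{a:d(a)\ge\epsilon\},\qquad\mathcal C_\epsilon=\{a:d(a)>\epsilon/2\}.$$

**Lemma 6** *A clean probe on an active track $(\epsilon,m)$ has the following properties.*

*(a) It returns an arm outside $\mathcal C_\epsilon$ with probability at most $K\delta^2$.*

*(b) If $\mathcal S_\epsilon\ne\emptyset$, it returns an arm with probability at least $m^2\varphi_\epsilon^2/(16\Lambda)$.*

*(c) Let $\emptyset\ne A\subseteq\mathcal S_\epsilon$ with $|A|\ge|\mathcal C_\epsilon|/2$. Given that an arm is returned, it lies in $A$ with probability at least $1/(512\Lambda)$.*

**Proof** If $a\notin\mathcal C_\epsilon$, its $\epsilon$-test in the last cycle has $\kappa\le\delta$. Its sentinel therefore ends at 1 with probability at most $\delta^2$. This proves (a).

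For (b) and (c), fix $k$. First consider an *ideal* probe, which omits the check against $M$ and performs all controlled steps directly. In it the arms evolve independently.

Let $\kappa_a$ be the product of the factors $\kappa$ of arm $a$ over one cycle, and let $s_a=\sum_{i=1}^m\kappa_a^i\le m$. An arm undergoes at most $T$ tests, so Lemma 4 gives
$$s_a^2\ge m^2/2\quad(a\in\mathcal S_\epsilon),\qquad s_a\le m\delta\quad(a\notin\mathcal C_\epsilon).\tag{2}$$
Let $(c_i,z_i)$ be the unnormalized state of the sentinel after $i$ cycles without a failed test. Then $(c_0,z_0)=(1,0)$ and
$$c_{i+1}=c_i\cos\varphi-z_i\sin\varphi,\qquad z_{i+1}=\kappa_a(c_i\sin\varphi+z_i\cos\varphi).$$
Since $m\varphi\le1/2$, induction gives $1\ge c_i\ge1-i^2\varphi^2/2\ge7/8$ and $0\le z_i\le\varphi(\kappa_a+\dots+\kappa_a^i)$. Moreover,
$$z_m=\sin\varphi\sum_{i=1}^m\kappa_a^i(\cos\varphi)^{i-1}c_{m-i}\ge0.95\,(7/8)^2\,\varphi s_a.$$
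So the sentinel ends at 1 with probability $z_m^2\in[\varphi^2s_a^2/2,\ \varphi^2s_a^2]$.

Put $\omega_k=\varphi^2\sum_as_a^2$ and suppose that $\omega_k\le1/2$. For each arm, all other sentinels then end at 0 with probability at least $1/2$. Hence, for every set $A'$ of arms,
$$\tfrac14\varphi^2\sum_{a\in A'}s_a^2\ \le\ \mathbb P\{\text{the ideal probe returns an arm of }A'\}\ \le\ \varphi^2\sum_{a\in A'}s_a^2.\tag{3}$$

We now compare with the actual probe. Directly after a rotation, the expected number of ideal sentinels at 1 is at most
$$\sum_a(\varphi+\varphi s_a)^2\le2K\varphi^2+2\omega_k\le3/2.$$
By independence, the number exceeds $M$ with probability at most $(3/2)^M/M!\le\delta^2$. Defer all other measurements. By Lemma 5, the branch of the actual probe that passes every check against $M$ is the ideal evolution with $m$ projections inserted. Each projection moves the corresponding ideal state by at most $\delta$. The final vectors thus differ by at most $m\delta$, and (3) holds for the actual probe up to an error of $2m\delta$.

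Let $k^*$ be the least $k$ with $\omega_k\le1/2$, which exists because $\omega_0\le K/4$. Put $\omega=\omega_{k^*}$. From $\mathcal S_\epsilon\ne\emptyset$ and $b_\ell\ge1/T$ we get
$$\omega\ge\min\{\omega_0,1/8\}\ge m^2\varphi_\epsilon^2/2\ge m^2/(8KT).$$
In particular $2m\delta\le\omega/64$. Given $k=k^*$, some arm is returned with probability at least $\omega/4-\omega/64\ge\omega/8$. As $k=k^*$ has probability $1/\Lambda$, this proves (b).

In case (c), the bounds (2) give $\sum_as_a^2\le2|\mathcal C_\epsilon|m^2\le8\sum_{a\in A}s_a^2$. So an arm of $A$ is returned with probability at least $\omega/(64\Lambda)$. The total return probability is at most $8\omega$. Indeed, if $k^*>0$ then $8\omega>1$, and if $k^*=0$ then (3) applies to every $k$. This proves (c). ■

### 4.3. Bounding the number of episodes

An *error* occurs when a clean probe of a track $(\epsilon,m)$ installs a leader from outside $\mathcal C_\epsilon$.

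**Lemma 7** *With probability at least $1-3/T$, all of the following hold.*

*(a) There is no error.*

*(b) There are at most $\bar L=L\ell_0$ episodes.*

*(c) In each episode, the return probabilities of the probes that finish before its last tick sum to at most $2\ln T$.*

**Proof** There are at most $T$ episodes, each with at most $T$ listed probes. By Lemma 6(a), part (a) fails with probability at most $T^2K\delta^2\le1/T$.

The probes in (c) form an initial part of the list, and none of them returned an arm. Take the shortest initial part whose return probabilities sum to more than $2\ln T$. It returns nothing with probability at most $T^{-2}$. So (c) fails with probability at most $1/T$.

For (b), at most $L-1$ episodes are not contained in a segment, and at most $\Lambda+1$ end without a returned arm. Call the remaining episodes *inner*. An inner episode ended by track $(\epsilon,m)$ is *productive* if it ends in an error, or if the change of leader at least halves a nonempty $\mathcal C_\epsilon$.

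Condition on the past and on which probe ends an inner episode. By independence, the new leader is distributed as the output of that probe, given that it returns an arm. There are three cases.

- If $\mathcal C_\epsilon=\emptyset$, the episode ends in an error.
- If $|\mathcal S_\epsilon|<|\mathcal C_\epsilon|/2$, the episode is productive. Indeed, unless there is an error the leader's mean rises by more than $\epsilon/2$, so the new $\mathcal C_\epsilon$ is contained in the old $\mathcal S_\epsilon$.
- Otherwise the best $\lceil|\mathcal C_\epsilon|/2\rceil$ arms form a set $A\subseteq\mathcal S_\epsilon$. A new leader from $A$ halves $\mathcal C_\epsilon$, and Lemma 6(c) applies.

Thus each inner episode is productive with conditional probability at least $1/(512\Lambda)$.

Without errors, the leader only improves within a segment, so no $\mathcal C_\epsilon$ grows. Each of the $\Lambda$ scales then allows at most $\Lambda$ productive episodes per segment, giving at most $L\Lambda^2$ in total. By the Chernoff bound, the probability of reaching $4096L\Lambda^3$ inner episodes with so few productive ones is at most $e^{-L\Lambda^2}\le1/T$. Adding the other episodes proves (b). ■

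The exceptional event contributes $O(1)$ to the regret, so we consider only episodes $\ell\le\bar L$. Let $n_\ell$ be the number of ticks in episode $\ell$. Each episode lies in a range of ticks $[2^i,2^{i+1})$, which gives $\sum_\ell n_\ell/t_\ell\le\Lambda$. The definition of $b_\ell$ then yields
$$\sum_\ell b_\ell n_\ell\lesssim B+Q(L-1),\tag{4}$$
$$\sum_\ell\frac K{wb_\ell}\le\frac{\ell_0KT}{wB}+\sum_{j\le\bar L}\sqrt{\frac{KT}{wj}}\lesssim\sqrt{KLT/W},\tag{5}$$
$$\sum_\ell\frac K{b_\ell}\le\frac{\ell_0KT}B+\sum_{j\le\bar L}\Big(\frac{KT}j\Big)^{2/3}\lesssim\frac{KT}B+(KT)^{2/3}L^{1/3}.\tag{6}$$
In (5) we used $B\ge\sqrt{KT/W}$.

### 4.4. Separating two sources of regret

The gap of a call to arm $a$ is at most
$$\Big[\max_{a'}\mu_t(a')-\mu_t(\hat a)\Big]+\max\{0,-d(a)\}.$$
The first term is the *regret of the leader*. It depends only on classical information. The second is the *cost of probing*, which we bound in expectation.

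### 4.5. Bounding the cost of probing

Consider the intersection of a cycle on track $(\epsilon,m)$ with a segment of $n$ ticks. Let $a$ be an arm with $d(a)<0$ in this segment. Let $u_a$ be the probability that its sentinel is 1 when the calls of this intersection begin. This probability cannot increase during the rest of the cycle.

Suppose $|d(a)|\ge\epsilon$, and take the scale $\Delta$ with $\Delta\le|d(a)|<2\Delta$. Within $2\lambda(\Delta)$ ticks, either the intersection ends or a whole $\Delta$-test has run in it. By Lemma 4, this test reduces the probability by a factor of $\delta^2$. If instead $|d(a)|<\epsilon$, put $\Delta=\epsilon$ and recall that the cycle lasts $\lambda(\epsilon)$ ticks. In both cases, Lemma 5 bounds the expected cost of arm $a$ in the intersection by
$$\tilde O\big(u_a\,\Delta\min\{n,\lambda(\Delta)\}\big)+u_a\delta^2T.\tag{7}$$

Call the cycle *regular* for the segment if it starts there, and either it is the first cycle of its probe or the preceding cycle lies entirely in the segment.

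#### 4.5.1. Cycles that are not regular

On each track, at most two such cycles meet a given segment. The check against $M$ ensures $\sum_au_a\le M$, whatever earlier changes have done to the state. By (1) and (7), these cycles cost $\tilde O(1+\sqrt{n/w})$. Summing over tracks and segments gives $\tilde O(L+\sqrt{LT/W})$.

#### 4.5.2. Regular cycles

Before the rotation, the sentinel of an arm with $d(a)<0$ is either fresh or has just undergone an $\epsilon$-test within the segment. Its $|1\rangle$ component therefore has norm at most $\delta$. Hence $u_a\le(\varphi+\delta)^2\le4\varphi_\epsilon^2$. By (1) and (7), the cycle costs
$$\tilde O\big(K\varphi_\epsilon^2\,\epsilon\lambda(\epsilon)\big)=\tilde O\big(b_\ell\lambda(\epsilon)\big).$$
Whether the episode reaches this cycle depends only on other probes. So the bound also holds conditionally on reaching it.

The cycles started on one track in episode $\ell$ have total length at most $n_\ell+\lambda(\epsilon)$. As $\epsilon\ge b_\ell$, we have $b_\ell\lambda(\epsilon)\le h+h/(wb_\ell)$. Summing with (4) and (5), and including Section 4.5.1, the cost of probing is
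$$\tilde O\Big(B+Q(L-1)+L+\sqrt{KLT/W}\Big).\tag{8}$$
This is $\tilde O(B)$ for $L=1$. In general it is $\tilde O(B+Q(L))$, because $L\le Q(L)$.

### 4.6. Bounding the regret of the leader

We work on the event of Lemma 7. A *piece* is a nonempty intersection of an episode with a segment. There are at most $L+\bar L\lesssim L$ pieces. If a piece has $n$ ticks and its leader has gap $\gamma$, the regret of the leader in it is $H\gamma n$.

For a piece, let $x$ be the sum of the return probabilities of the probes that lie in it and finish before its last tick. By Lemma 7(c), the values $x$ of the pieces of one episode sum to $\tilde O(1)$.

**Lemma 8** *Every piece of episode $\ell$ satisfies at least one of*
$$\text{(A) }\gamma<2b_\ell,\qquad\text{(B) }\gamma n\lesssim1+\sqrt{n/w},\qquad\text{(C) }\gamma n\lesssim\frac{xK}{wb_\ell},\qquad\text{(D) }\gamma n^2\lesssim\frac{xK}{b_\ell}.$$

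**Proof** Suppose that (A) fails. Choose the scale $\epsilon$ with $\epsilon\le\gamma<2\epsilon$, so that $\epsilon>b_\ell$ and $\mathcal S_\epsilon\ne\emptyset$. Write $\lambda=\lambda(\epsilon)$. If $n<6\lambda$, then (B) follows from (1).

Otherwise let $m$ be the largest power of two with
$$m\le\min\Big\{\frac n{6\lambda},\ \max\{1,\epsilon w\},\ \frac1{2\varphi_\epsilon}\Big\}.$$
All three terms are at least 1, and the last is at most $\sqrt{KT}$. So $(\epsilon,m)$ is an active track. At least $n/(m\lambda)-3\ge n/(2m\lambda)$ of its probes count towards $x$. Lemma 6(b) gives
$$x\gtrsim\frac{nm\varphi_\epsilon^2}\lambda=\frac{nmb_\ell}{4K\epsilon\lambda}.\tag{9}$$

If $m=\max\{1,\epsilon w\}$, then $m/(\epsilon\lambda)=\epsilon w/h$, and (9) gives (C).

If not, then $\epsilon w>1$ and $\epsilon\lambda=h$. By maximality, either $m>n/(12\lambda)$ or $m>1/(4\varphi_\epsilon)$. In the first case (9) gives $x\gtrsim n^2\epsilon b_\ell/K$. In the second it gives $x^2\gtrsim n^2\epsilon b_\ell/K$. Since $x\lesssim1$, both imply (D). ■

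#### 4.6.1. Case of arbitrary $L$

Pieces of type (A) contribute $\tilde O(B+Q(L))$ by (4). Pieces of type (B) contribute $\tilde O(L+\sqrt{LT/W})$. Pieces of type (C) contribute $\tilde O(\sqrt{KLT/W})$ by (5).

For type (D), note that $(\gamma n)^2\le\gamma n^2$. The Cauchy–Schwarz inequality and (6) give
$$\sum\gamma n\lesssim\Big(L\sum_\ell\frac K{b_\ell}\Big)^{1/2}\lesssim\sqrt{KLT/B}+(KL^2T)^{1/3}.$$
Together with (8), this proves the general bound of Theorem 1.

#### 4.6.2. Case $L=1$

There are at most $\ell_0$ episodes, so $b_\ell=B/t_\ell$ throughout. Every complete range of ticks $[2^i,2^{i+1})$ contains an episode of length $n\ge2^i/\ell_0$. For this episode $B2^{-i-1}\le b_\ell\le B2^{-i}$, and Lemma 8 gives
$$\gamma2^i\lesssim B+1+\sqrt{T/w}+\frac{KT}{wB}+\frac KB\lesssim B.$$
Without errors the gap of the leader never increases. So the regret of the leader in the next range is $\tilde O(B)$. The first range costs at most $H$, and there are at most $\Lambda$ ranges. Together with (8), this completes the proof of Theorem 1. ■

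## 5. Lower bounds

### 5.1. The query weight needed to notice a change

**Lemma 9** *Suppose two problems agree before an interval $I$ of $n$ rounds, and differ during $I$ only in arm $a$. Let $p_t$ and $p'_t$ be the learner's query weights in the two problems, and let $v=\sum_{t\in I}p_t(a)$. If*
$$v\le\frac1{512\min\{n,W\}},$$
*then $p'_t(a)\le1/2$ for all $t\in I$. For a learner that measures the arm register before each call, $v\le1/512$ suffices.*

**Proof** Fix $t\in I$. Run the learner until just before call $t$, and then measure its memory. The outcomes of the successive blocks form a classical process. Denote its laws in the two problems by $P$ and $P'$.

Fix a history at the start of a block and purify the computation within the block. Let $\psi,\psi'$ be the final states in the two problems. Let $q_\tau$ be the conditional weight on arm $a$ at call $\tau$ in the first problem. Replacing the oracle one call at a time gives
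$$\|\psi-\psi'\|\le2\sum_\tau\sqrt{q_\tau},$$
where the sum runs over the at most $\min\{n,W\}$ calls of the block that lie in $I$. Let $\rho$ be the affinity of the two conditional outcome laws, that is, the sum over outcomes of the geometric mean of their probabilities. Since $\rho\ge|\langle\psi|\psi'\rangle|$,
$$1-\rho\le\tfrac12\|\psi-\psi'\|^2\le2\min\{n,W\}\sum_\tau q_\tau .$$
Summing over blocks gives $\mathbb E_P\sum(1-\rho)\le2\min\{n,W\}\,v\le1/256$.

Each $\rho$ is determined before its block begins. Stop the process before any block that would raise $\sum(1-\rho)$ above $1/32$. By Markov's inequality, it is stopped with $P$-probability at most $1/8$.

From a history with remaining allowance $g$, the two stopped continuations have affinity at least $1-g$. This follows by backward induction, because $(1-e)(1-g+e)\ge1-g$ for $0\le e\le g$. The stopped processes therefore have affinity at least $31/32$, and total variation distance at most $1/4$. Applying this to the event that the process is stopped or the final arm register reads $a$, we get
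$$p'_t(a)\le\tfrac18+v+\tfrac14\le\tfrac12.$$

If the arm register is always measured, the two runs coincide until $a$ is first called in $I$. Hence $p'_t(a)\le v$. ■

### 5.2. Proof of Theorem 2

Let $U_t(a)$ rotate a single qubit by $\arcsin\sqrt{\mu_t(a)}$. In the *base problem*, arm 1 has mean $1/2$ and all other arms have mean $1/4$.

Consider a phase of $F$ rounds, with the oracles before it fixed. For $1\le n\le F$, choose $\lfloor F/n\rfloor$ disjoint intervals of length $n$ in the phase. For such an interval $I$ and an arm $a\ne1$, the *alternative* $(a,I)$ raises the mean of $a$ to $3/4$ from the start of $I$ to the end of the phase. There are at least $KF/(4n)$ alternatives.

Let $v_{a,I}$ be the weight on $a$ during $I$ when the phase follows the base problem. The regret of the phase is then at least $\frac14\sum v_{a,I}$. Call $(a,I)$ *hidden* if $v_{a,I}$ satisfies the condition of Lemma 9. Under a hidden alternative, the regret of the phase is at least $n/8$.

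(a) Use $\lfloor L/2\rfloor$ phases of length $F=\lfloor T/\lfloor L/2\rfloor\rfloor\ge T/L$, and keep the last oracle in any remaining rounds. Independently for each phase, choose the base problem with probability $1/2$ and a uniformly random alternative otherwise. Let $n$ be the largest integer in $[1,F]$ with $n^2\min\{n,W\}\le KF$. Then
$$n\ge\tfrac12\min\Big\{F,\ \max\big\{(KF)^{1/3},\sqrt{KF/W}\big\}\Big\}.$$
Condition on the choices for earlier phases. If at least half of the alternatives are hidden, the expected regret of the phase is at least $n/32$. Otherwise
$$\sum v_{a,I}\ge\frac{KF}{4096\,n\min\{n,W\}}\ge\frac n{4096},$$
and the expected regret is at least $n/32768$. Summing over phases proves (a).

(b) Use one phase with $F=T$ and $n=\lfloor\min\{T,\sqrt y\}\rfloor$, where we may assume $n\ge1$. Since $\sum v_{a,I}\le4B$, some alternative has
$$v_{a,I}\le\frac{16Bn}{KT}\le\frac1{512n}.$$
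This alternative is hidden, which proves (b).

(c) Repeat both arguments using the last statement of Lemma 9. In (b), take $n=\lfloor\min\{T,y\}\rfloor$. ■

## 6. Conclusion

The square-root cost of watching inferior arms is a consequence of choosing arms classically. With queries in superposition, the minimax regret of switching bandits decreases as $1/\sqrt W$ until it reaches $(KL^2T)^{1/3}$. Knowing the number of changes is worth at most logarithmic factors at every coherence time. A fully coherent learner can also combine polylogarithmic stationary regret with the classical guarantee against changes.

The upper bounds require coherent access to the reward process and its inverse, and we have not optimized their logarithmic factors. The term $\sqrt{KLT/B}$ in Theorem 1 is shown to be necessary only for bounded $L$. Its exact dependence on $L$ remains open, as does the minimax rate in this model when the oracles drift continuously.

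## References

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

P. Auer, P. Gajane, and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. In *COLT*, 2019.

C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM Journal on Computing*, 26(5):1510–1523, 1997.

G. Brassard, P. Høyer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 305:53–74, 2002.

S. Buchholz, J. M. Kübler, and B. Schölkopf. Multi-armed bandits and quantum channel oracles. *Quantum*, 9:1672, 2025.

B. Casalé, G. Di Molfetta, H. Kadri, and L. Ralaivola. Quantum bandits. *Quantum Machine Intelligence*, 2(1):11, 2020.

Y. Chen, C.-W. Lee, H. Luo, and C.-Y. Wei. A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free. In *COLT*, 2019.

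R. Cleve, D. Gottesman, M. Mosca, R. D. Somma, and D. Yonge-Mallo. Efficient discrete-time simulations of continuous-time quantum query algorithms. In *STOC*, 2009.

C. Dürr and P. Høyer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014, 1996.

A. C. Elitzur and L. Vaidman. Quantum mechanical interaction-free measurements. *Foundations of Physics*, 23:987–997, 1993.

A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. In *ALT*, 2011.

P. Kwiat, H. Weinfurter, T. Herzog, A. Zeilinger, and M. A. Kasevich. Interaction-free measurement. *Physical Review Letters*, 74:4763–4766, 1995.

C. Y.-Y. Lin and H.-H. Lin. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. *Theory of Computing*, 12(18), 2016.

M. Liu, Z. Li, and J. C. S. Lui. Quantum multi-armed bandits and linear bandits: Lower bounds and algorithms. arXiv:2608.14319, 2026.

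*Non-stationary quantum bandits under a variation budget.* arXiv:2612.36392, 2026.

J. Suk and S. Kpotufe. Tracking most significant arm switches in bandits. In *COLT*, 2022.

Z. Wan, Z. Zhang, T. Li, J. Zhang, and X. Sun. Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. In *AAAI*, 2023.

D. Wang, X. You, T. Li, and A. M. Childs. Quantum exploration algorithms for multi-armed bandits. In *AAAI*, 2021.

C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. In *COLT*, 2021.

M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

## Appendix A. Constructing the tests (Lemma 4)

We use amplitude estimation (Brassard et al., 2002, Theorem 12). Let $U|0\rangle$ have success probability $\mu$, and put $S_0=I-2|0\rangle\langle0|$. With at most $r$ controlled applications of $-US_0U^{-1}Z$ to $U|0\rangle$, the procedure produces an estimate in a separate register. With probability at least $8/\pi^2$, its error is at most $\pi/r+\pi^2/r^2$.

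Conjugating by $U$, we may instead start in $|0\rangle$ and use the iterate $-S_0J$, where $J=U^{-1}ZU$. This takes one step. The median of $O(\Lambda)$ repetitions then has accuracy $\eta$ with probability at least $1-\delta^2/4$, using $O(\Lambda/\eta)$ steps.

Each test estimates the means of $a$ and $\hat a$ with error less than $\Delta/8$, except with total probability $\delta^2$. It *accepts* if the estimated advantage is at least $\epsilon-\Delta/4$. The acceptance probability is thus at least $1-\delta^2$ if $d(a)\ge\epsilon$, and at most $\delta^2$ if $d(a)\le\epsilon-\Delta/2$. All tests are padded to $\lambda(\Delta)$ steps.

### A.1. Case $w>1$ and $w\Delta\ge1$

Let $V$ be the unitary circuit that computes the two estimates, and let $\Pi$ project onto acceptance. Controlled on the sentinel, apply $V$, set a flag if the estimates are not accepted, and apply $V^{-1}$. Then measure the workspace and the flag. The test passes if all of them are zero.

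This takes $O(\Lambda/\Delta)$ steps. Passing acts on the sentinel as $\operatorname{diag}(1,\kappa)$, where $\kappa=\langle0|V^{-1}\Pi V|0\rangle$ is the acceptance probability.

In the next two cases $m=1$, so the sentinel is classical. There the test passes when it accepts, and $\kappa$ is the square root of the acceptance probability.

### A.2. Case $w=1$

By Hoeffding's inequality, $O(\Lambda/\Delta^2)$ ordinary pulls suffice.

### A.3. Case $w>1$ and $w\Delta<1$

We estimate a mean $\mu$ by runs of $O(w)$ steps, each followed by a measurement. Add three qubits in uniform superposition. Count a success if they read 000, or if they read 001 and the reward is 1. The success probability is $(1+\mu)/8=\sin^2\alpha$, with $\alpha\in[0.36,\pi/6]$. The corresponding iterate still takes one step, and it rotates by $2\alpha$. After $r$ iterates the initial state is observed with probability $\cos^2(2r\alpha)$.

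First use amplitude estimation to find $\tilde\alpha\in[0.36,\pi/6]$ with $|\tilde\alpha-\alpha|\le1/(32w)$. This takes $O(\Lambda)$ runs of $O(w)$ steps. Since $4\tilde\alpha\in[\pi/3,2\pi/3]$, some $r\in\{w,w+1\}$ satisfies $|\sin(4r\tilde\alpha)|\ge1/2$.

Within distance $1/(32w)$ of $\tilde\alpha$, the function $\cos^2(2r\alpha)$ is then monotone, with slope at least $w/2$ in absolute value. By Hoeffding's inequality, $O(\Lambda/(w\Delta)^2)$ runs of $r$ steps estimate its value within $w\Delta/256$. Inverting the function gives $\mu$ within $\Delta/16$. The total number of steps is $O(\Lambda/(w\Delta^2))$.

### A.4. Coherence time

If $w=1$, the algorithm is classical. Otherwise take blocks of $hw$ ticks, which have at most $W$ rounds. The length of each probe and each test is a power of two, and each starts at a multiple of its length.

A probe with $m>1$ lasts $mh/\epsilon\le hw$ ticks, and a test from A.1 lasts at most $hw$ ticks. Each therefore lies in one block. A test from A.3 occupies whole blocks. For sufficiently large $h=O(\Lambda)$, its runs can be packed into these blocks without crossing a boundary. Hence the memory is classical at every block boundary. ■

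## Appendix B. Sharing the oracle (Lemma 5)

If $w=1$, the sentinels are classical and at most $M$ ordinary pulls are needed. Otherwise, do the following for $i=1,\dots,M$, starting with a fresh scratch register in the oracle's input slot.

1. Reversibly determine whether there is an $i$-th arm whose sentinel is 1, and whether its current step requests a reflection $J$.
2. On branches where both hold, swap the relevant register of its workspace into the slot and write the requested arm into the arm register. On all other branches write $\hat a$.
3. Call the oracle, apply $Z$ on the branches of the first kind, and call the inverse oracle.
4. Undo steps 2 and 1, and discard the scratch register.

The calls leave the arm register and all controls unchanged, so step 4 is always possible. If the two oracles agree, branches of the first kind receive the requested reflection. On the others the two calls cancel, so the scratch register keeps no record of the branch.

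With at most $M$ sentinels at 1, the $M$ repetitions thus perform exactly the product of the $K$ controlled steps. Whether or not the oracles agree, the sentinels serve only as controls. An arm $a\ne\hat a$ is called only in the one repetition that serves its own sentinel. ■
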